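# MINIMAX DETECTION OF NONLINEAR INTERACTIONS IN VARYING INDEX MODELS WITH NORMAL COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Varying index models pool many covariates into a few linear indices, shared by the main effect and the interactions, so that individually weak interactions can be detected jointly. We determine how strong the joint interaction must be. We assume standard normal covariates independent of the bounded exposures, a known number of indices, a smooth main effect, sub-Gaussian and possibly heteroscedastic errors, and interactions in a Sobolev ball subject to growth and moment conditions. We obtain the minimax detection rate, with all logarithmic factors, for every covariate dimension $p\le n^{1-c}$ and every strength of the main effect from zero to order one. The rate has four regimes. In two of them it is optimal to learn the indices from the main effect and then test. In the other two, a search over the indices is optimal. We also find the exact detection constant when estimation of the indices is the limiting factor. It is determined by the smallest eigenvalue of the information matrix of the main effect.

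KEY WORDS: detection boundary; high dimensionality; interaction detection; minimax testing; sufficient dimension reduction.

## 1. INTRODUCTION

Many studies record a large number of covariates, each of which modifies the effect of an exposure only slightly. A common strategy is to pool the covariates into a few scores and look for interactions between the scores and the exposure. Polygenic scores are used in this way (Domingue et al., 2020). Let $x\in\mathbb R^p$ be the covariates, $z\in\mathbb R^q$ the exposures and $y\in\mathbb R^r$ the responses. Building on partial dimension reduction (Li et al., 2003), Fan, Zhu and Ma (2019) proposed the multivariate adaptive varying index model. With the intercept written separately, it reads
$$E(y\mid x,z)=m(\beta^{\mathrm T}x)+G(\beta^{\mathrm T}x)z. \tag{1.1}$$
Here $\beta$ is a $p\times d$ matrix, $m$ is the main effect and $G$ is an $r\times q$ matrix of coefficient functions. There is no interaction exactly when $G$ is constant.

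The purpose of grouping $x$ is to reveal weak interactions whose joint effect is large enough. How large it must be was left open. Fan, Zhu and Ma (2019) estimate $\beta$ for fixed $p$ and test its rows, which does not answer this question. When $G$ is constant, the rows can be nonzero because of $m$. When $m$ is also constant, $\beta$ is not identified, as in Davies (1977).

In this article we answer the question under conditions (C1)–(C4) below. These include normal covariates independent of $z$, fixed $d$, $p\le n^{1-c}$, and Sobolev smoothness $s>d/4$ for $G$. We measure an interaction by the variance that it explains. Let $\mu\ge0$ be the smallest eigenvalue of the information matrix of the main effect, and let $\gamma=4s/(4s+d)$. Apart from logarithms, which Theorem 2 gives exactly, the smallest uniformly detectable interaction has size
$$\min\Big\{\,n^{-\gamma}+\Big(\frac{p}{n\mu}\Big)^{s},\ \ \Big(\frac{\sqrt p}{n}\Big)^{\gamma}+\frac pn\,\Big\}. \tag{1.2}$$
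The first expression is attained by testing along indices learned from the main effect. The second is attained by searching over indices. Sharing the indices can therefore give a polynomial gain. For example, with $d=1$, $s=2$ and $p=n^{1/2}$, a main effect of fixed strength improves the rate from $n^{-1/2}\log n$ to $n^{-8/9}$. When the term $\{p/(n\mu)\}^s$ governs the rate, Theorem 3 gives the exact constant.

For known $\beta$, the rate $n^{-\gamma}$ is classical (Ingster and Suslina, 2003). Comminges and Dalalyan (2013) give sharp results for testing a specified direction in fixed dimension. Lin et al. (2018) study global testing in sparse single-index models. Directing an interaction test by the main effects goes back to Tukey (1949); see also Chatterjee et al. (2006). Inference in related varying index models is developed by Ma and Song (2015) and Liu et al. (2016). To our knowledge, no detection boundary was available for (1.1) with unknown $\beta$.

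Several of our ingredients have precedents. Sawaya et al. (2024) treat an estimated index as a covariate with normal measurement error, and estimate a monotone link by deconvolution when $p\asymp n$. Ingster et al. (2012) study detection under a given blurring operator. In (1.1) there is no given blur, since $x$ is observed exactly, and the main task is to show when no test can avoid one. A logarithmic cost of an unknown index is known for pointwise estimation (Lepski and Serdyukova, 2014; Serdyukova, 2026). Our lower bound uses the second moment method, split by overlap as for spiked tensors (Perry et al., 2020). We apply it to the posterior of $\beta$ given the main effect data.

Section 2 presents the procedures and the theorems. Section 3 illustrates the four regimes, and Section 4 concludes. All proofs are in the Appendix.

## 2. METHODOLOGY DEVELOPMENT

We observe $n$ independent copies of $(x,z,y)$ from (1.1). The matrix $\beta$ belongs to $\mathcal V=\{b\in\mathbb R^{p\times d}:b^{\mathrm T}b=I_d\}$, and $u=\beta^{\mathrm T}x$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. The $L_2$ and $L_4$ norms under the standard normal law are $\|\cdot\|$ and $\|\cdot\|_4$. A dot denotes a Jacobian.

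Expand $G=\sum_\alpha G_\alpha H_\alpha$ in the orthonormal Hermite polynomials on $\mathbb R^d$, and let $|\alpha|$ be the degree of $H_\alpha$. The variance explained by the interaction is
$$\Delta(G)=\|G-EG\|^2=\sum_{\alpha\ne0}|G_\alpha|^2 .$$

The quantities $d,q,r,s$, $R>0$, $M\ge2$, $c_0>0$ and the positive definite matrix $\Sigma$ are fixed. We assume the following conditions.

(C1) (*The Covariates*) $x\sim\mathcal N(0,I_p)$ with $d<p\le n^{1-c_0}$. The vector $z$ is independent of $x$ and has a fixed bounded law with mean zero and covariance $I_q$.

(C2) (*The Main Effect*) $m=am_0$, where $a=a_n\in[0,1]$ and $m_0$ is a fixed member of
$$\mathcal F=\{f:\ |f(0)|\le M,\ |\dot f(u)|\le M,\ |\dot f(u)-\dot f(u')|\le M|u-u'|\text{ for all }u,u'\}.$$

(C3) (*The Interaction*) $s>d/4$, and
$$\sum_\alpha|\alpha|^s|G_\alpha|^2\le R^2,\qquad |G(u)|\le M(1+|u|)^M,\qquad \|G-EG\|_4\le M\|G-EG\|.$$

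(C4) (*The Errors*) The error $\varepsilon=y-E(y\mid x,z)$ satisfies
$$\operatorname{cov}(\varepsilon\mid x,z)\preceq\Sigma,\qquad E[\exp\{|\varepsilon|^2/(M^2\operatorname{tr}\Sigma)\}\mid x,z]\le2.$$

For $s=1$, the Sobolev bound in (C3) says that $E|\nabla G(u)|^2\le R^2$. The fourth moment bound excludes interactions carried by a vanishing fraction of the population. Because (1.1) models only the mean, (C4) lets the error law depend on $(x,z)$.

For $f\in\mathcal F$, put $J_f=E\{\dot f(u)^{\mathrm T}\Sigma^{-1}\dot f(u)\}$. Define
$$\mu_0=\lambda_{\min}(J_{m_0}),\qquad \mu=a^2\mu_0,\qquad t=\min\{1,\ p/(n\mu)\},$$
with $t=1$ when $\mu=0$. Thus $\mu>0$ exactly when the main effect varies along every index direction. The minimax risk at separation $\rho$ is
$$\mathcal R_n(\rho)=\inf_\varphi\Big\{\sup_{\Delta(G)=0}\operatorname{pr}(\varphi=1)+\sup_{\Delta(G)\ge\rho}\operatorname{pr}(\varphi=0)\Big\}.$$
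The infimum is over all tests. The suprema are over $\beta\in\mathcal V$ and over all $G$ and error laws allowed by (C3)–(C4). Our lower bounds hold with $m$ known. Our tests use $m$ only through $a$ and $\mu$.

We first estimate the indices, assuming $t\to0$. Fix $\kappa\in(0,1/4)$. Reserve $N=\lfloor\kappa n\rfloor$ observations for testing, and call the others the training sample. Put $h=\{p/(na^2)\}^{1/2}$ and $N_0=\lceil nh\rceil$.

Choose a net of $\mathcal F\times\mathcal V$, for the $L_2$ and Frobenius norms, with mesh tending to zero and logarithmic cardinality at most $ph^{-1/4}$. This is possible because $\mathcal F$ is compact and $h\to0$. Let $(\tilde f,b_0)$ maximize over this net
$$\frac{2}{aN_0}\sum_{i\le N_0}\big[y_i^{\mathrm T}f(b^{\mathrm T}x_i)\big]-\|f\|^2, \tag{2.1}$$
where the brackets denote clipping at $\pm(N_0/p)^{1/2}$. Set $\tilde J=J_{\tilde f}$ and $\tilde C=N_0^{-1}\sum_{i\le N_0}y_iz_i^{\mathrm T}$.

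Given $b\in\mathcal V$ and a fresh batch of size $N'$, compute
$$\psi_i=\dot{\tilde f}(b^{\mathrm T}x_i)^{\mathrm T}\Sigma^{-1}\{y_i-a\tilde f(b^{\mathrm T}x_i)-\tilde Cz_i\},\qquad S=\frac1{aN'}\sum_i(I-bb^{\mathrm T})x_i\psi_i^{\mathrm T},$$
and update $b$ to
$$b^+=B(B^{\mathrm T}B)^{-1/2},\qquad B=b+S\tilde J^{-1}. \tag{2.2}$$
Starting from $b_0$, apply (2.2) with batches of sizes $2N_0,4N_0,\ldots,2^kN_0$, where $k$ is the largest integer with $2^{k+1}N_0\le\kappa n$. One last update, with a batch of size $\lfloor(1-2\kappa)n\rfloor$, gives $\hat\beta$. If $\tilde J$ is singular, set $\hat\beta=b_0$.

Let $\delta(b)=\|(I-\beta\beta^{\mathrm T})b\|_{\rm op}$, the sine of the largest principal angle between the two column spaces.

**Theorem 1.** *Assume (C1)–(C4) and $t\to0$. Along any sequence of admissible distributions, $\delta(\hat\beta)^2=O_P(t)$. If also $p\to\infty$ and $\Delta(G)\to0$, then*
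$$\delta(\hat\beta)^2\le\{(1-2\kappa)^{-1}+o_P(1)\}\,t .$$

We next define two tests. Let $\hat C$ be the average of $y_iz_i^{\mathrm T}$ over the training sample. On the testing sample, put $W_i=y_iz_i^{\mathrm T}-\hat C$.

The *plug-in test* has parameters $K$ and $T$. It uses $v_i=\hat\beta^{\mathrm T}x_i$ and the Mehler kernel $\mathcal K(v,v')=\sum_\alpha e^{-|\alpha|/K}H_\alpha(v)H_\alpha(v')$. It rejects when
$$U=\frac{1}{N(N-1)}\sum_{i\ne j}\mathcal K(v_i,v_j)\langle W_i,W_j\rangle\,1(|v_i|\le T,\,|v_j|\le T)\ >\ \tau=\frac{T^{2M+d}K^{d/4}}{n}. \tag{2.3}$$

The *scan test* has a parameter $K$ and a finite set $\mathcal B\subset\mathcal V$. Fix a cube in $\mathbb R^d$ whose complement has standard normal probability at most $(2M)^{-4}$. Divide it into $D=\lceil\sqrt K\rceil^d$ equal cubic cells. Their probabilities lie between $c_1/D$ and $c_2/D$ for constants $c_1,c_2>0$. Put $k_0=\lfloor c_1N/(2D)\rfloor$. For $b\in\mathcal B$, let $I_l$ index the first $k_0$ testing observations with $b^{\mathrm T}x_i$ in cell $l$. Define
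$$Q(b)=\frac{1}{Dk_0(k_0-1)}\sum_{l=1}^D\ \sum_{i\ne j\in I_l}\langle W_i,W_j\rangle, \tag{2.4}$$
with $Q(b)=0$ if some cell has fewer than $k_0$ observations. The test rejects when $\max_{b\in\mathcal B}Q(b)$ is large.

To state the rates of the two tests, let
$$K_*=n^{4/(4s+d)},\qquad K_0=\{(\sqrt p/n)^\gamma+p/n\}^{-1/s},\qquad \ell=\log(e+tK_*),\qquad L=p\log(e+tK_0),$$
and define
$$\rho_{\rm P}=n^{-\gamma}+(t/\ell)^s,\qquad \rho_{\rm S}=(\sqrt L/n)^{\gamma}+L/n,\qquad \rho_n=\min(\rho_{\rm P},\rho_{\rm S}). \tag{2.5}$$

**Theorem 2.** *Under (C1)–(C4), the minimax detection rate is $\rho_n$. That is, $\mathcal R_n(\rho)\to0$ if $\rho/\rho_n\to\infty$, and $\mathcal R_n(\rho)\to1$ if $\rho/\rho_n\to0$.*

Theorem 2 covers bounded and diverging $p$, absent and degenerate main effects, and the transitions between regimes. Evaluating (2.5) gives the following corollary.

**Corollary 1.** *Assume (C1)–(C4).*

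*(i) The known-index rate $n^{-\gamma}$ is attainable if and only if $p=O(\mu n^{1-4/(4s+d)})$.*

*(ii) If $\mu=0$, the rate is $(\sqrt{p\log n}/n)^\gamma+p\log n/n$.*

*(iii) If $p\asymp n^{a_1}$ and $\mu\asymp n^{-a_2}$, the rate is $n^{-\vartheta+o(1)}$, where*
$$\vartheta=\min\big[\gamma,\ \max\{s(1-a_1-a_2),\ \min(\gamma-\gamma a_1/2,\ 1-a_1)\}\big].$$

When the term $(t/\ell)^s$ determines the rate, the transition is sharp.

**Theorem 3.** *Assume (C1)–(C4), $tK_*\to\infty$ and $\rho_{\rm P}/\rho_{\rm S}\to0$. Put*
$$\rho_n^*=R^2\Big(\frac{p}{n\mu\Lambda}\Big)^s,\qquad \Lambda=\log\Big\{n\Big(\frac{p}{n\mu}\Big)^{s+d/4}\Big\}.$$
*For every fixed $\eta\in(0,1)$,*
$$\mathcal R_n\{(1+\eta)\rho_n^*\}\to0\qquad\text{and}\qquad \mathcal R_n\{(1-\eta)\rho_n^*\}\to1.$$

The constant has a simple explanation. An interaction of size $R^2K^{-s}$ can oscillate at frequency $\sqrt K$ in the direction about which the main effect says least. An error in that index multiplies the visible variance by about $e^{-Kt}$. What remains must exceed the noise level $K^{d/4}/n$, which gives $K\sim\Lambda/t$.

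For a given separation $\rho$, the optimal procedure is as follows.

1. If $\rho_{\rm P}\le\rho_{\rm S}$, use the plug-in test with $K=\rho_{\rm P}^{-1/s}$ and $T=\ell+\log(\rho/\rho_{\rm P})$.
2. Otherwise use the scan test with $K=\rho_{\rm S}^{-1/s}$ and threshold $(\rho\rho_{\rm S})^{1/2}$. If $t>K^{-1/2}$, let $\mathcal B$ be a maximal $K^{-1/2}$-separated subset of $\mathcal V$. If $t\le K^{-1/2}$, take such a subset of $\{b\in\mathcal V:|b-\hat\beta|^2\le t\rho/\rho_{\rm S}\}$.
3. To attain the constant in Theorem 3, use the plug-in test with $K=\Lambda/t$, $T=\Lambda$, and $\kappa$ small in terms of $\eta$.

## 3. ILLUSTRATIONS

Table 1 evaluates (2.5) for $d=1$ and $s=2$. All four regimes appear. For fixed $p$, losing the main effect costs only a logarithm. For polynomially growing $p$, it costs a power of $n$. A main effect that tends to zero can still improve the exponent.

Table 1: The minimax detection rate for $d=1$ and $s=2$.

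| | $p$ fixed | $p=n^{1/10}$ | $p=n^{1/2}$ | $p=n^{3/4}$ |
|---|---|---|---|---|
| $\mu\asymp1$ | $n^{-8/9}$ | $n^{-8/9}$ | $n^{-8/9}$ | $n^{-1/2}(\log n)^{-2}$ |
| $\mu\asymp n^{-1/5}$ | $n^{-8/9}$ | $n^{-8/9}$ | $n^{-3/5}(\log n)^{-2}$ | $n^{-1/4}\log n$ |
| $\mu=0$ | $n^{-8/9}(\log n)^{4/9}$ | $n^{-38/45}(\log n)^{4/9}$ | $n^{-1/2}\log n$ | $n^{-1/4}\log n$ |

In the upper right entry, Theorem 3 gives $\rho_n^*\sim\{16R/(7\mu)\}^2n^{-1/2}(\log n)^{-2}$.

Fan, Zhu and Ma (2019) recommend the weight $\Sigma^{-1}$ for correlated responses. The same weight attains the constant in Theorem 3. For instance, let $r=2$ and $m(u)=(u,0)^{\mathrm T}$, and let $\Sigma$ have unit diagonal and off-diagonal entry $c$. Then $\mu=1/(1-c^2)$. The correlation multiplies the sharp boundary by $(1-c^2)^s$, although the second response has no main effect of its own.

## 4. CONCLUDING REMARKS

Under (C1)–(C4), the detection rate in (1.1) depends on the main effect only through the number $\mu$, and one of two tests is always rate optimal.

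The results have several limits. They use a known normal design and independence of $x$ and $z$. The tests depend on the parameters of the model class, including $d$, $s$, $\Sigma$ and the strength of the main effect. The pilot (2.1) and the scan search over nets of exponential size, and we make no claim about polynomial-time tests. The lower bounds use the freedom in (C4) and are not claimed for homoscedastic normal errors. Exact constants in the other three regimes, and the case of exposures that depend on $x$, remain open.

## APPENDIX: PROOFS

### A.1. Preliminaries

We argue along arbitrary sequences of admissible distributions, which gives uniformity, and pass to subsequences when convenient. Positive constants $c,C$ may depend on the fixed parameters, including $\kappa$ and $m_0$. By (C1), $\rho_{\rm S}\le n^{-c}$. Hence $\rho_{\rm P}\le\rho_{\rm S}$ implies $t=p/(n\mu)\le n^{-c}$.

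We use the following standard facts.

(F1) If $\xi$ has independent, centered, uniformly sub-Gaussian entries and $A$ has zero diagonal, then $|\xi^{\mathrm T}A\xi|\le C(|A|\sqrt w+\|A\|_{\rm op}w)$ with probability at least $1-2e^{-w}$ (Rudelson and Vershynin, 2013).

(F2) A convex $l$-Lipschitz function of independent signs has variance at most $4l^2$ (Boucheron et al., 2013, Chapter 3).

(F3) The sample second moment matrix of $n$ independent, centered, isotropic, uniformly sub-Gaussian vectors of dimension $o(n)$ is $I+o_P(1)$ in operator norm (Vershynin, 2018, Chapter 4).

(F4) $\operatorname{pr}(\chi_k^2\le wk)\le(we^{1-w})^{k/2}$ for $0<w<1$. Also, $E_P|\log(dP/dQ)|\le \mathrm{KL}(P\|Q)+\{2\mathrm{KL}(P\|Q)\}^{1/2}$.

Write $\Delta=\Delta(G)$ and, when $\Delta>0$, $K_G=(R^2/\Delta)^{1/s}$. By (C3),
$$\sum_{|\alpha|>w}|G_\alpha|^2\le\Delta(K_G/w)^s. \tag{A.1}$$
For $b\in\mathcal V$ and $v=b^{\mathrm T}x$, put $f_b(v)=E\{G(u)\mid v\}-EG$. Then $E(yz^{\mathrm T}\mid v)=EG+f_b(v)$, and Jensen's inequality gives $\|f_b\|_4\le M\Delta^{1/2}$.

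Rotate $u$ and $v$ to their canonical coordinates, with correlations $c_j\ge\{1-\delta(b)^2\}^{1/2}$. Rotations preserve Hermite degrees, and in these coordinates
$$f_b=\sum_{\alpha\ne0}\Big(\prod_jc_j^{\alpha_j}\Big)G_\alpha H_\alpha. \tag{A.2}$$
Finally, all moments of $y$ are bounded, so $|\hat C-EG|=O_P(n^{-1/2})$.

### A.2. Proof of Theorem 1

*The pilot.* Without clipping, (2.1) has expectation $\|m_0\|^2-\|f(b^{\mathrm T}x)-m_0(u)\|^2$. Clipping changes this by at most $Ca^{-1}(p/N_0)^{1/2}\le Ch^{1/2}$. By Bernstein's inequality and a union bound, the largest deviation from the expectation over the net is $O_P(h^{1/4})$. Put
$$F_b(x)=\tilde f(b^{\mathrm T}x)-m_0(\beta^{\mathrm T}x),\qquad e(b)=\|F_b\|+\|\dot F_b\|.$$
It follows that $\|F_{b_0}\|=o_P(1)$.

The function $F_{b_0}$ depends on at most $2d$ normal coordinates and has a bounded, Lipschitz Jacobian. By the Arzelà–Ascoli theorem and dominated convergence, $L_2$ convergence of such functions to zero implies that of their Jacobians. Thus $e(b_0)=o_P(1)$.

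The bounds in (C2) give
$$|e(b)-e(b')|\le C|b-b'|,\qquad |b\tilde Jb^{\mathrm T}-\beta J_{m_0}\beta^{\mathrm T}|\le Ce(b).$$
Hence $\lambda_{\min}(\tilde J)=\mu_0+o_P(1)$. Since $\dot F_b(I-bb^{\mathrm T})=-\dot m_0(u)\beta^{\mathrm T}(I-bb^{\mathrm T})$ and $\mu_0>0$, we also have $\delta(b)\le Ce(b)$. From now on we work on the event that $\tilde J^{-1}$ and $\tilde C$ are bounded, whose probability tends to one.

*One update.* Condition on the earlier batches. Gaussian integration by parts gives
$$ES=(I-bb^{\mathrm T})\beta J(b),\qquad J(b)=E\{\dot m_0(u)^{\mathrm T}\Sigma^{-1}\dot{\tilde f}(b^{\mathrm T}x)\}.$$
The matrix $\tilde J-b^{\mathrm T}\beta J(b)=b^{\mathrm T}E\{\dot F_b^{\mathrm T}\Sigma^{-1}\dot{\tilde f}(b^{\mathrm T}x)\}$ has norm at most $Ce(b)$. Moreover,
$$(I-\beta\beta^{\mathrm T})\{b+(ES)\tilde J^{-1}\}=(I-\beta\beta^{\mathrm T})b\,\{I-b^{\mathrm T}\beta J(b)\tilde J^{-1}\}.$$
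In (2.2), $B^{\mathrm T}B\succeq I$ because $b^{\mathrm T}S=0$, and $b^+$ is the point of $\mathcal V$ nearest to $B$. With $\Xi=\|(S-ES)\tilde J^{-1}\|_{\rm op}$, we obtain
$$\delta(b^+)\le Ce(b)\delta(b)+\Xi,\qquad |b^+-b|\le C\{\delta(b)+\Xi\},\qquad E\Xi^2\le \frac{Cp}{a^2N'}. \tag{A.3}$$

*Iteration.* In the $j$th doubling batch, $E\Xi_j\le C(h2^{-j})^{1/2}$. So $\sum_j\Xi_j=o_P(1)$. As long as the factor $Ce(b_j)$ in (A.3) is at most $1/4$, the total movement of the iterates is at most $C\{\delta(b_0)+\sum_j\Xi_j\}$. Induction therefore gives $\max_je(b_j)=o_P(1)$. Since $2^{-k}\asymp h$, with probability tending to one
$$\delta(b_k)\le4^{-k}+\sum_{j\le k}4^{j-k}\Xi_j=O_P(h).$$
The last update gives $\delta(\hat\beta)\le o_P(h)+\Xi$. As $h^2=\mu_0t$, the first assertion follows.

*The constant.* Let $p\to\infty$ and $\Delta\to0$. In the last batch, the residual in $\psi$ is $\varepsilon-aF_b+(G-\tilde C)z$. Its last two terms are $o_P(1)$ in $L_2$, so $E\psi\psi^{\mathrm T}\preceq\tilde J+o_P(1)I$.

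For a unit vector $w\in\mathbb R^d$, put $V=(I-bb^{\mathrm T})x\psi^{\mathrm T}\tilde J^{-1}w$. The Cauchy–Schwarz inequality and $\operatorname{var}|x|^2=2p$ give
$$E|V|^2\le p\{\mu_0^{-1}+o_P(1)\},\qquad E|V|^4\le Cp^2,\qquad \|\operatorname{cov}V\|_{\rm op}\le C.$$
For the batch mean $\bar V$, it follows that
$$\operatorname{var}|\bar V-EV|^2\le C(p^2/N'^3+p/N'^2)=o(p^2/N'^2).$$
Therefore
$$|(S-ES)\tilde J^{-1}w|^2=a^{-2}|\bar V-EV|^2\le\{1+o_P(1)\}\,p/(N'\mu).$$
Applying this on arbitrarily fine fixed nets of the unit sphere in $\mathbb R^d$ gives the same bound for $\Xi^2$. ∎

### A.3. Upper Bounds in Theorems 2 and 3

**Lemma 1.** *Let $K,T\to\infty$. The size of the plug-in test tends to zero. Put $Z=-(1+\kappa)K_G\log\{1-\delta(\hat\beta)^2\}$. The power tends to one if $K_G\le K$, $Z=O_P(T)$, and $\Delta e^{-Z}/\tau\to\infty$ in probability.*

*Proof.* Condition on the training sample, with $\hat C$ bounded. Let $\mathcal A$ be the contraction that multiplies $H_\alpha$ by $e^{-|\alpha|/(2K)}$. Put $\bar f=(f_{\hat\beta}+EG-\hat C)1(|v|\le T)$. Then $EU=\|\mathcal A\bar f\|^2$.

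On $|v|\le T$ we have $E(|W|^2\mid v)\le CT^{2M}$. Mehler's formula gives
$$E_{v'}\mathcal K(v,v')^2=(1-e^{-4/K})^{-d/2}\exp\{|v|^2/(1+e^{2/K})\}\le CK^{d/2}e^{|v|^2/2}.$$
The variance formula for a U-statistic now yields
$$\operatorname{var}U\le C\{T^{2M}EU/n+T^{4M+d}K^{d/2}/n^2\}=o(\tau EU+\tau^2). \tag{A.4}$$
Under the null, $EU\le|\hat C-EG|^2=o_P(\tau)$. This proves the first claim.

Under the alternative, (A.1) shows that degrees $1\le|\alpha|\le(1+\kappa)K_G$ carry at least a fixed fraction of $\Delta$. By (A.2), $\|\mathcal Af_{\hat\beta}\|^2\ge c\Delta e^{-Z}$. The fourth moment bound gives
$$\|\bar f-f_{\hat\beta}\|\le M\Delta^{1/2}\operatorname{pr}(|v|>T)^{1/4}+|\hat C-EG|=o_P\{(\Delta e^{-Z})^{1/2}\},$$
because the tail probability is at most $Ce^{-T^2/4}$ and $Z=O_P(T)$. Thus $EU/\tau\to\infty$ in probability. Chebyshev's inequality and (A.4) finish the proof. ∎

*Theorem 2 when $\rho_{\rm P}\le\rho_{\rm S}$.* With the choices in step 1, $K_G=o(K)$ and $tK\le\ell$. Theorem 1 gives $Z=o_P(\ell)$. Also $K_*/K\ge\max(1,tK_*/\ell)\ge ce^{\ell/2}$, so
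$$\rho/\tau=(\rho/\rho_{\rm P})(K_*/K)^{s+d/4}T^{-2M-d}\ge ce^{cT}T^{-2M-d}.$$
Lemma 1 applies.

*Theorem 3.* The assumptions force $p\to\infty$. Indeed, for bounded $p$ we have $K_0\asymp K_*$ and $\rho_{\rm S}\asymp n^{-\gamma}\ell^{\gamma/2}=o(\rho_{\rm P})$. Also $\Lambda=(s+d/4)\log(tK_*)\to\infty$.

With the choices in step 3, $K_G\le(1+\eta)^{-1/s}\Lambda/t$ and $\Delta/\tau\ge ce^\Lambda\Lambda^{-C}$. If $\Delta\to0$, Theorem 1 gives
$$Z\le\Big\{\frac{1+\kappa}{(1-2\kappa)(1+\eta)^{1/s}}+o_P(1)\Big\}\Lambda.$$
The fraction is less than one for small $\kappa$. If $\Delta$ stays away from zero, then $K_G=O(1)$ and $Z=o_P(1)$. Lemma 1 applies in both cases.

*Theorem 2 when $\rho_{\rm S}<\rho_{\rm P}$.* Put $\varpi=\rho/\rho_{\rm S}\to\infty$. We have $K\le K_0\le K_*$. Since $s>d/4$, this gives $D\le n^{1-c}$ and $k_0\ge n^c$. The definition of $K$ gives $(\sqrt{DL}+L)/n\le C\rho_{\rm S}$.

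A volume bound gives $\log\#\mathcal B\le Cp\log(e+tK\varpi)$ for the local net. For the global net it gives $\log\#\mathcal B\le Cp\log K\le Cp\log(e+tK)$, because $t>K^{-1/2}$. In both cases $\log\#\mathcal B\le CL\log\varpi$.

Under the null, condition on the training sample, fix $b\in\mathcal B$, and condition on the cell labels. The selected matrices $W_i^0=y_iz_i^{\mathrm T}-G$ are independent and centered. They are uniformly sub-Gaussian, since $z$ and $b^{\mathrm T}x$ are bounded and $m$ is Lipschitz. Let $\bar W^0$ be their mean, and let $Q^0$ be (2.4) computed from them. Then
$$Q(b)\le Q^0+|\bar W^0|^2+2|\hat C-G|^2.$$
The matrix of the quadratic form $Q^0$ has operator norm $O(1/n)$ and Frobenius norm $O(\sqrt D/n)$. Apply (F1) to each of the $rq$ entries and the sub-Gaussian tail bound to $\bar W^0$. A union bound gives
$$\max_{b\in\mathcal B}Q(b)\le O_P(\rho_{\rm S}\log\varpi).$$
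This is negligible compared with the threshold $\rho_{\rm S}\sqrt\varpi$.

Under the alternative, with probability tending to one, some $b\in\mathcal B$ has $\delta(b)\le K^{-1/2}$. For the local net this follows from Theorem 1, since $|\beta O-\hat\beta|\le C\delta(\hat\beta)$ for some orthogonal $O$. Condition on the training sample and fix such a $b$.

We have $K_G=o(K)$. Put $K'=(KK_G)^{1/2}$ and, in the coordinates of (A.2), $G'=\sum_{1\le|\alpha|\le K'}G_\alpha H_\alpha$. By (A.1)–(A.2),
$$\|f_b-G'\|^2=o(\Delta),\qquad \|G'\|^2=\{1-o(1)\}\Delta,\qquad \|\nabla G'\|^2\le K'\Delta=o(K\Delta).$$
The Poincaré inequality on each cell shows that, on the cube, $f_b$ is within $o(\Delta^{1/2})$ in $L_2$ of its cell averages $f_{b,l}$. Outside the cube, $f_b$ has norm at most $\Delta^{1/2}/2$, by the fourth moment bound. Hence $D^{-1}\sum_l|f_{b,l}|^2\ge c\Delta$.

By Chernoff's bound, all cells contain at least $k_0$ points with probability tending to one. Given such labels,
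$$EQ(b)=D^{-1}\sum_l|f_{b,l}+EG-\hat C|^2\ge c\Delta-O_P(1/n),\qquad \operatorname{var}Q(b)\le C\{EQ(b)/n+D/n^2\}.$$
Since $\Delta\ge\varpi\rho_{\rm S}$, Chebyshev's inequality shows that the power tends to one. ∎

### A.4. A General Lower Bound

**Proposition 1.** *Let $K\to\infty$ and fix $\eta\in(0,1)$. Then $\mathcal R_n\{(1-\eta)R^2K^{-s}\}\to1$ in each of the following cases.*

*(a) $nK^{-s-d/4}\to0$.*

*(b) There is $\bar t\le t$ with $\bar t\log n\to0$ and $\lambda=K\bar t\to\infty$, such that*
$$\limsup\lambda^{-1}\log(nK^{-s-d/4})<1,\qquad \Upsilon:=\min(nK^{-s},\,n^2K^{-2s-d/2})=o(p\log\lambda). \tag{A.5}$$

*Proof.* We treat (b), and return to (a) at the end. Choose $w_0\in(0,1)$ larger than the upper limit in (A.5). In this proof $\kappa>0$ is a small constant, chosen in terms of $\eta$, $w_0$, $s$ and $d$.

*Step 1: a prior on the index.* Rotate the index coordinates so that the first unit vector $e_1$ is an eigenvector of $J_{m_0}$ with eigenvalue $\mu_0$. Split $x$ into its first $d$ coordinates $v$ and the remainder $x_{-d}$. For $\theta\in\mathbb R^{p-d}$, define $\beta_\theta\in\mathcal V$ by
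$$u_\theta=\beta_\theta^{\mathrm T}x=\Big(\frac{v_1+\theta^{\mathrm T}x_{-d}}{(1+|\theta|^2)^{1/2}},\ v_2,\ldots,v_d\Big)^{\mathrm T}.$$
Under both hypotheses, take $\theta\sim\mathcal N\{0,\bar t(\kappa p)^{-1}I\}$.

*Step 2: a prior on the interaction.* Let $\Omega$ consist of the $\omega\in\mathbb Z^d$ with
$$\sqrt K\le\omega_1\le(1+\kappa)\sqrt K,\qquad |\omega_j|\le\kappa\sqrt K\quad(j\ge2).$$
Write $D=\#\Omega\asymp K^{d/2}$ and $\bar K=\max_\Omega|\omega|^2\le(1+2\kappa+d\kappa^2)K$. With independent uniform signs $\sigma_\omega$, put
$$g(u)=A\sum_{\omega\in\Omega}\sigma_\omega\cos(\omega^{\mathrm T}u),\qquad A^2=2\bar\rho/D,\qquad \bar\rho=(1-\eta/2)R^2K^{-s}.$$
Let $G$ have $(1,1)$ entry $g$ and all other entries zero. We check that $G$ is an admissible alternative with probability tending to one.

For each integer $j\ge0$, $\|\nabla^jg\|^2/A^2$ is a quadratic form in $\sigma$. Its diagonal entries are $\{1+o(1)\}|\omega|^{2j}/2$, and all its entries are at most $\bar K^je^{-|\omega-\omega'|^2/2}$ in absolute value. Its standard deviation is therefore $O(\bar K^j\sqrt D)$. Thus
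$$\|g\|^2=\{1+o_P(1)\}\bar\rho,\qquad \|\nabla^jg\|^2\le\{1+o_P(1)\}\bar K^j\bar\rho.$$
Recall that $\|\nabla^jg\|^2=\sum_\alpha|\alpha|(|\alpha|-1)\cdots(|\alpha|-j+1)g_\alpha^2$. Using this for $j\le\lceil s\rceil$, and then Jensen's inequality, gives
$$\sum_\alpha|\alpha|^sg_\alpha^2\le\{1+o_P(1)\}\bar K^s\bar\rho.$$
For small $\kappa$, the right side is below $R^2$ with probability tending to one. Also $|Eg|\le ADe^{-K/2}=o(\bar\rho^{1/2})$.

Next, $E_\sigma\|g\|_4^4\le3A^4D^2=12\bar\rho^2$. The map $\sigma\mapsto\|g\|_4$ is convex. It is $CAD^{1/4}$-Lipschitz, because $\|g\|_4^2\le\|g\|_\infty\|g\|\le CA^2\sqrt D|\sigma|^2$ for any real coefficients. By (F2),
$$\|g\|_4\le\{12^{1/4}+o_P(1)\}\bar\rho^{1/2},$$
and $12^{1/4}<2\le M$.

Finally, $g$ is periodic and $CAD\sqrt K$-Lipschitz. Hoeffding's inequality on a grid of size polynomial in $K$ gives $\|g\|_\infty\le C(\bar\rho\log K)^{1/2}=o(1)$ with probability tending to one.

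Under the alternative, we condition the signs on this last bound, on (C3), and on $\Delta(G)\ge(1-\eta)R^2K^{-s}$. The conditioning event has probability $1-o(1)$. Under the null we take $g=0$.

*Step 3: separating the two sources of information.* Put $F_\theta(x)=m(u_\theta)-m(v)$ and $\nu^2=\lambda_{\min}(\Sigma)$. Given $(x,z)$, generate
$$y=\begin{cases}m(v)+F_\theta(x)/(1-\kappa)+(1-\kappa)^{1/2}\Sigma^{1/2}\xi&\text{with probability }1-\kappa,\\ m(v)+\nu\zeta e_1&\text{with probability }\kappa.\end{cases} \tag{A.6}$$
Here $\xi\sim\mathcal N(0,I_r)$, and $\zeta\in\{-1,1\}$ has mean $z_1g(u_\theta)/(\kappa\nu)$. This mean is uniformly $o(1)$, so the law of $\zeta$ is well defined. The conditional mean of $y$ is exactly (1.1).

On the set $|F_\theta(x)|\le\kappa\nu$, condition (C4) holds. First, the second moment matrix about $m(v)$ is
$$F_\theta F_\theta^{\mathrm T}/(1-\kappa)+(1-\kappa)^2\Sigma+\kappa\nu^2e_1e_1^{\mathrm T}\preceq\Sigma.$$
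Second, for large $n$ we have $|\varepsilon|^2\le\kappa\nu^2+\xi^{\mathrm T}\Sigma\xi$ in the first branch and $|\varepsilon|\le(1+2\kappa)\nu$ in the second. The corresponding exponential moments are at most $\sqrt2e^{\kappa/4}$ and $e^{(1+2\kappa)^2/4}$, both less than 2.

Off this set, replace (A.6) by (1.1) with $\mathcal N(0,\Sigma)$ errors. The resulting laws are admissible. Since $\max_i|F_\theta(x_i)|=O_P\{(\bar t\log n)^{1/2}\}$, the replacement changes each mixture by $o(1)$ in total variation. We may therefore analyze (A.6).

Reveal the branch of each observation, and add observations until each branch has $n$. This can only help a test. We obtain two samples, independent given the parameters:

- The first consists of pairs $(x,y')$ with $y'=(1-\kappa)^{-3/2}\Sigma^{-1/2}F_\theta(x)+\xi$. Its law does not involve $g$.
- The second consists of triples $(x,z,\zeta)$. Its null law $P_0$ does not involve $\theta$.

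Let $\Pi$ be the posterior of $\theta$ given the first sample. It suffices to show that the law of the second sample, mixed over $\Pi$ and $g$, is within $o_P(1)$ of $P_0$ in total variation.

*Step 4: the spread of the posterior.* Consider the linear model in which $F_\theta$ is replaced by $F_\theta^0=\partial_1m(v)\,\theta^{\mathrm T}x_{-d}$. Let $\Pi^0$ be the posterior that this model assigns to the first sample.

The variable $u_{\theta,1}-v_1$ is centered normal with variance at most $|\theta|^2$. It differs from $\theta^{\mathrm T}x_{-d}$ by at most $|\theta|^2|u_{\theta,1}|/2$. So (C2) gives
$$E_x|F_\theta-F_\theta^0|^2\le Ca^2|\theta|^4.$$
If $\mu_0=0$, both functions vanish. Otherwise $na^2\le Cp/\bar t$. In either case, the Kullback–Leibler divergence of the true joint law of $\theta$ and the first sample from the linearized one is $O(p\bar t)=o(p)$.

By the chain rule, $E\,\mathrm{KL}(\Pi\|\Pi^0)=o(p)$. By (F4) and Markov's inequality, there are numbers $j_n=o(p)$ such that
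$$\Pi\{d\Pi/d\Pi^0\le e^{j_n},\ |\theta|^2\le\kappa\}=1-o_P(1).$$
Let $\Pi'$ be $\Pi$ conditioned on this set. We may replace $\Pi$ by $\Pi'$ at a cost of $o_P(1)$ in total variation. With probability tending to one, $\Pi'\le2e^{j_n}\Pi^0$.

The law $\Pi^0$ is normal, with precision matrix
$$\frac{\kappa p}{\bar t}I+(1-\kappa)^{-3}\sum_{i=1}^n|\Sigma^{-1/2}\partial_1m(v_i)|^2x_{-d,i}x_{-d,i}^{\mathrm T}.$$
The scalar weights have mean $\mu$, are at most $C\mu$, and are independent of the $x_{-d,i}$. By (F3) and $n\mu\le p/\bar t$, the precision is at most $\{\kappa+(1-\kappa)^{-4}\}(p/\bar t)I$ with probability tending to one. Fix a first sample for which these bounds hold.

Draw $\theta,\theta'$ independently from $\Pi'$. Let $\varrho$ be the inner product of the first columns of $\beta_\theta$ and $\beta_{\theta'}$, so that $\varrho\ge(1-\kappa)/(1+\kappa)$. On $|\theta|^2\le\kappa$, the map $\theta\mapsto\theta(1+|\theta|^2)^{-1/2}$ has a symmetric Jacobian bounded below by $(1+\kappa)^{-3/2}I$. Hence
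$$1-\varrho\ge\tfrac12(1+\kappa)^{-3}|\theta-\theta'|^2.$$
With $\phi=(1+\kappa)^3\{\kappa+(1-\kappa)^{-4}\}$, comparison with $\Pi^0$ gives, for every $w>0$,
$$\operatorname{pr}(1-\varrho\le w\bar t)\le4e^{2j_n}\operatorname{pr}(\chi^2_{p-d}\le\phi wp).$$
Take $\kappa$ so small that $\phi w_0<1$. Since $p-d\ge p/(d+1)$, (F4) yields
$$\operatorname{pr}(1-\varrho\le\lambda^{-1/2}\bar t)\le e^{-cp\log\lambda}. \tag{A.7}$$
If $p\to\infty$, it also yields
$$\operatorname{pr}(1-\varrho\le w_0\bar t)\le e^{-cp}. \tag{A.8}$$

*Step 5: the second moment.* One observation in the second sample has likelihood ratio $1+\zeta z_1g(u_\theta)/(\kappa\nu)$. The mixed likelihood ratio therefore has second moment under $P_0$ equal to
$$E\big\{1+(\kappa\nu)^{-2}E_xg(u_\theta)g'(u_{\theta'})\big\}^n\le\{1+o(1)\}E\exp(\sigma^{\mathrm T}\Gamma\sigma'). \tag{A.9}$$
Here $g'$ is an independent copy of $g$. The signs on the right are unconditioned, and
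$$\Gamma_{\omega\omega'}=n(\kappa\nu)^{-2}A^2E_x\cos(\omega^{\mathrm T}u_\theta)\cos(\omega'^{\mathrm T}u_{\theta'}).$$
The last expectation equals
$$e^{-(|\omega|^2+|\omega'|^2)/2}\cosh\{\omega^{\mathrm T}\omega'-(1-\varrho)\omega_1\omega_1'\}\le e^{-K(1-\varrho)}e^{-|\omega-\omega'|^2/2},$$
since the argument of $\cosh$ is positive for small $\kappa$. Summing over rows gives
$$\|\Gamma\|_{\rm op}\le CnK^{-s}e^{-K(1-\varrho)}/D.$$

We always have $\sigma^{\mathrm T}\Gamma\sigma'\le D\|\Gamma\|_{\rm op}$. If $\|\Gamma\|_{\rm op}\le1/2$, replacing each vector of signs in turn by a standard normal vector gives
$$E_{\sigma,\sigma'}e^{\sigma^{\mathrm T}\Gamma\sigma'}\le\det(I-\Gamma^2)^{-1/2}\le e^{D\|\Gamma\|_{\rm op}^2}.$$
Combining the two bounds, we obtain
$$\log E_{\sigma,\sigma'}e^{\sigma^{\mathrm T}\Gamma\sigma'}\le C\min\big\{nK^{-s}e^{-K(1-\varrho)},\ n^2K^{-2s-d/2}e^{-2K(1-\varrho)}\big\}\le C\Upsilon e^{-K(1-\varrho)}. \tag{A.10}$$

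We average over $\varrho$ in three ranges.

1. The range $1-\varrho\le\lambda^{-1/2}\bar t$ contributes at most $\exp(C\Upsilon-cp\log\lambda)=o(1)$, by (A.5) and (A.7).
2. Outside that range, (A.10) is at most $C\Upsilon e^{-\sqrt\lambda}=o(p)$. If $p$ is bounded, this already bounds (A.9) by $1+o(1)$. If $p\to\infty$, the range $\lambda^{-1/2}\bar t<1-\varrho\le w_0\bar t$ contributes at most $e^{o(p)-cp}=o(1)$, by (A.8).
3. When $1-\varrho>w_0\bar t$, (A.10) is at most $C(nK^{-s-d/4}e^{-w_0\lambda})^2=o(1)$, by the choice of $w_0$.

Thus (A.9) is at most $1+o(1)$. The total variation distance between the null and alternative mixtures tends to zero, which proves (b).

For (a), take $\theta=0$ and omit Step 4. Then $\varrho=1$, and (A.10) is at most $C(nK^{-s-d/4})^2=o(1)$. ∎

### A.5. Lower Bounds in Theorems 2 and 3

We first record two consequences of $K^{-s}=o(\rho_{\rm S})$:
$$\Upsilon=o(L),\qquad p\log(e+tK)\ge cL. \tag{A.11}$$
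For the first, along subsequences either $K^{-s}=o(L/n)$ or $K^{-s-d/4}=o(\sqrt L/n)$, because $s/\gamma=s+d/4$. For the second, $\rho_{\rm S}\le(L/p)K_0^{-s}$ implies
$$tK\ge tK_0/\log^{1/s}(e+tK_0)$$
for large $n$.

*Theorem 2.* Let $\rho/\rho_n\to0$ and $K=\{R^2/(2\rho)\}^{1/s}$. Then $K\ge n^c$. We apply Proposition 1 with $\eta=1/2$. If $K/K_*\to\infty$, case (a) holds.

Otherwise we may assume $K=O(K_*)$. Then $K^{-s}=o(\rho_{\rm P})$ implies $Kt/\ell\to\infty$. Take $\bar t=\min(t,K^{-1/2})$. This gives $\bar t\log n\to0$ and $\lambda=\min(Kt,\sqrt K)\to\infty$. Since $K\ge1/t$ eventually, and $\ell\le C\log n=o(\sqrt K)$,
$$\log(nK^{-s-d/4})=(s+d/4)\log(K_*/K)\le C\ell=o(\lambda).$$
By (A.11) and $L\le Cp\log n$, we also have $p\log\lambda\ge cL$. So (A.5) holds, and $\mathcal R_n(\rho)\to1$.

*Theorem 3.* Take $\bar t=t\le n^{-c}$ and $K=(1-\eta/2)^{-1/s}\Lambda/t$. For large $n$,
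$$\log(nK^{-s-d/4})\le\Lambda=(1-\eta/2)^{1/s}\lambda.$$
Also $K^{-s}\asymp\rho_{\rm P}=o(\rho_{\rm S})$, so (A.11) gives the second condition in (A.5). Proposition 1, with $\eta/2$ in place of $\eta$, shows that the risk tends to one at separation $(1-\eta/2)^2\rho_n^*$. This separation is at least $(1-\eta)\rho_n^*$, and $\mathcal R_n$ is nonincreasing. ∎

## REFERENCES

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Chatterjee, N., Kalaylioglu, Z., Moslehi, R., Peters, U., and Wacholder, S. (2006). "Powerful multilocus tests of genetic association in the presence of gene-gene and gene-environment interactions." *American Journal of Human Genetics*, **79**, 1002–1016.

Comminges, L. and Dalalyan, A.S. (2013). "Minimax testing of a composite null hypothesis defined via a quadratic functional in the model of regression." *Electronic Journal of Statistics*, **7**, 146–190.

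Davies, R.B. (1977). "Hypothesis testing when a nuisance parameter is present only under the alternative." *Biometrika*, **64**, 247–254.

Domingue, B.W., Trejo, S., Armstrong-Carter, E., and Tucker-Drob, E.M. (2020). "Interactions between polygenic scores and environments: methodological and conceptual challenges." *Sociological Science*, **7**, 465–486.

Fan, G., Zhu, L., and Ma, S. (2019). "Nonlinear interaction detection through model-based sufficient dimension reduction." *Statistica Sinica*, **29**. doi:10.5705/ss.202017.0206.

Ingster, Y.I., Sapatinas, T., and Suslina, I.A. (2012). "Minimax signal detection in ill-posed inverse problems." *Annals of Statistics*, **40**, 1524–1549.

Ingster, Y.I. and Suslina, I.A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models.* New York: Springer.

Lepski, O. and Serdyukova, N. (2014). "Adaptive estimation under single-index constraint in a regression model." *Annals of Statistics*, **42**, 1–28.

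Li, B., Cook, R.D., and Chiaromonte, F. (2003). "Dimension reduction for the conditional mean in regressions with categorical predictors." *Annals of Statistics*, **31**, 1636–1668.

Lin, Q., Zhao, Z., and Liu, J.S. (2018). "Global testing under the sparse alternatives for single index models." arXiv:1805.01820.

Liu, X., Cui, Y., and Li, R. (2016). "Partial linear varying multi-index coefficient model for integrative gene-environment interactions." *Statistica Sinica*, **26**, 1037–1060.

Ma, S. and Song, P.X.K. (2015). "Varying index coefficient models." *Journal of the American Statistical Association*, **110**, 341–356.

Perry, A., Wein, A.S., and Bandeira, A.S. (2020). "Statistical limits of spiked tensor models." *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **56**, 230–264.

Rudelson, M. and Vershynin, R. (2013). "Hanson–Wright inequality and sub-Gaussian concentration." *Electronic Communications in Probability*, **18**(82), 1–9.

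Sawaya, K., Uematsu, Y., and Imaizumi, M. (2024). "High-dimensional single-index models: link estimation and marginal inference." arXiv:2404.17812.

Serdyukova, N. (2026). "Pointwise minimax lower bounds under a multi-index constraint: the price of an unknown orientation." arXiv:2610.19208.

Tukey, J.W. (1949). "One degree of freedom for non-additivity." *Biometrics*, **5**, 232–242.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.
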